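\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\MCSP}{\mathrm{MCSP}}
\newcommand{\type}{\mathop{\rm type}}
\newcommand{\Sym}{\mathop{\rm Sym}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Computing the Chermak--Delgado subgroup\\
via a group version of the nc-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncommutative rank (nc-rank) of a linear symbolic matrix is determined by a
largest pair of subspaces on which given bilinear forms vanish. We replace the
vector space by a finite group and the forms by the commutator. The problem is then
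to maximize $|X||Y|$ over subgroups $X,Y$ with $[X,Y]=1$. We solve it in
deterministic polynomial time for all permutation groups and their quotients. In
particular, the Chermak--Delgado subgroup is computable in polynomial time. We also
compute a maximal chain of the Chermak--Delgado lattice, which is the group
counterpart of the Dulmage--Mendelsohn decomposition. The algorithms combine a
greedy procedure on many copies of a $p$-group, submodular minimization over chief
factors, and an analogue of Norton's irreducibility criterion.
\end{abstract}

\section{Introduction}

Let $F=F_1x_1+\cdots+F_mx_m$ be a linear symbolic matrix, whose coefficients $F_i$
are $n\times n$ matrices over a field and are viewed as bilinear forms. By a theorem
of Fortin and Reutenauer~\cite{FR}, the nc-rank of $F$ is $2n$ minus the optimal
value of the {\em maximum vanishing subspace problem}:
\[
{\rm MVSP}:\quad {\rm Max.}\ \dim X+\dim Y\qquad
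{\rm s.t.}\ F_i(X,Y)=\{0\}\quad(i=1,\ldots,m).
\]
Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} computed the nc-rank over
$\mathbb{Q}$ in polynomial time by operator scaling; see \cite{DSW} for a recent
algorithm in this line. Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} treated arbitrary
fields by finding matrices of large rank in blow-ups of $F$. Hamada and
Hirai~\cite{HH} took a third route. They regarded MVSP as submodular optimization on
the lattice of subspaces, and solved it by a proximal point method whose iterates
are weighted chains in this lattice.

Chains make sense in the lattice of subgroups as well. So the third approach raises
a question: does the problem stay tractable when there is no linear structure? For
subgroups $A,B$ of a finite group $G$ and weights $\alpha,\beta>0$, consider the
{\em maximum commuting subgroup problem}:
\begin{eqnarray*}
\MCSP(A,B):\quad {\rm Max.} && \alpha\log|X|+\beta\log|Y|\\
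{\rm s.t.} && [X,Y]=1,\quad X\le A,\quad Y\le B.
\end{eqnarray*}
It contains MVSP over a prime field $\FF_p$. Indeed, forms $F_1,\ldots,F_m$ on
$\FF_p^{n}\times\FF_p^{n'}$ make $\FF_p^n\times\FF_p^{n'}\times\FF_p^m$ a group of
nilpotency class at most two by
\begin{equation}\label{eqn:Heis}
(x,y,z)(x',y',z'):=(x+x',\ y+y',\ z+z'+(F_i(x,y'))_i),
\end{equation}
and MCSP for $A=\{(x,0,0)\}$, $B=\{(0,y,0)\}$, and $\alpha=\beta=1$ is MVSP.

For $A=B=G$ and $\alpha=\beta=1$, the optimal solutions are classical objects. Let
$\CD(G)$ be the set of subgroups $H$ that maximize $\mu_G(H):=|H||C_G(H)|$.

\begin{Thm}[\cite{CD}; see {\cite[Section 1G]{Isaacs}}]
$\CD(G)$ is a sublattice of the subgroup lattice of $G$. Its minimum $Z$ is a
characteristic abelian subgroup, and $|G:Z|\le|G:H|^2$ for every abelian subgroup
$H$.
\end{Thm}

These are the {\em Chermak--Delgado lattice} and the {\em Chermak--Delgado
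subgroup}. They have been determined for many families of groups; see e.g.,
\cite{BW,CM}. However, we know of no earlier algorithm that finds $Z$ for a general
group in time polynomial even in $|G|$. Enumerating subgroups takes
$|G|^{O(\log|G|)}$ time.

Our algorithms are polynomial in the degree of a permutation group, whose order may
be exponentially larger. A {\em permutation quotient} is a group $G=G_1/G_0$, where
$G_0\trianglelefteq G_1\le\Sym(\Omega)$ are given by generators. Among the optimal
solutions $(X,Y)$ of MCSP there is a unique one with smallest $X$
(Lemma~\ref{lem:uncross}), which we call the {\em minimum optimal solution}.

\begin{Thm}\label{thm:main}
Given a permutation quotient $G$, normal subgroups $A,B$, and positive integers
$\alpha,\beta$ in binary, the minimum optimal solution of $\MCSP(A,B)$ can be
computed in deterministic polynomial time. In particular, so can the
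Chermak--Delgado subgroup of $G$.
\end{Thm}

The work \cite{HH} grew out of Dulmage--Mendelsohn type block triangularization,
which requires a maximal chain of optimal solutions of MVSP. Such a chain can also
be found for groups.

\begin{Thm}\label{thm:chain}
Given a permutation quotient $G$, a maximal chain of $\CD(G)$ can be computed in
deterministic polynomial time.
\end{Thm}

For a $p$-group $P$, we solve MCSP for arbitrary subgroups $A,B$, with a number of
operations polynomial in $\log|P|$ (Corollary~\ref{cor:weights}). This covers
unitriangular matrix groups of any class and any characteristic, and includes
nc-rank computation over $\FF_p$.

Two nearby problems indicate the limits of these results. Without normality,
Theorem~\ref{thm:main} would put graph isomorphism in P (Remark~\ref{rem:GI}). With
the extra constraint $X=Y$, we get the maximum abelian subgroup problem, which is
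NP-hard for matrix $p$-groups~\cite{Bei}.

\paragraph{Outline.}
In a general group the commutator is not bilinear, so there are no matrices to scale
or to blow up. The resolvent computation of \cite{HH} also uses a bilinear form on
the whole space. Submodular minimization on products of finite modular lattices was
recently shown to be polynomial~\cite{modular}, but our lattices are exponentially
large and need not split into small factors.

We start with $p$-groups. If two subgroups do not commute, then the leading term of
their commutator is a bilinear form defined on these two subgroups. Passing to its
radicals shrinks both by the same index. We call this a {\em cut}. The iteration of
\cite{HH} alternates two moves: it raises all coordinates of the current weighted
chain, and it corrects violating pairs of coordinates by equal amounts. We imitate
the second move by cuts, and the first by sliding a row of copies of $A$ past a row
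of copies of $B$. Double counting then takes the place of the convergence theorem on
CAT(0) spaces, and the lattice need not be modular.

In a general group several primes interact, and distinct objective values can be
exponentially close. We fix the sets of centralizers of the chief factors that may
occur in $X$ and in $Y$. The remaining problem splits over Sylow subgroups, and its
optimal value is a supermodular function of the two sets. Ordinary submodular
minimization completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:chain}, the task is to find an atom of $\CD(G)$. In class two
this amounts to finding an invariant subspace of a matrix algebra. In higher class
we construct a short list of subgroups such that every normal member of the lattice
between two known ones, or its centralizer, meets some listed subgroup in more than
its proportional share. Such a member is then found by a perturbed MCSP. The model
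for this step is Norton's criterion in the Meat-Axe~\cite{Parker}.

The polynomials in our running times have high degree, and we do not try to lower
them. Theorems~\ref{thm:main} and~\ref{thm:chain} depend on the classification of
finite simple groups through Theorem~\ref{thm:KL}. The $p$-group algorithm does not.

\paragraph{Organization.}
Section~\ref{sec:pre} collects facts on commuting pairs and the algorithms that we
quote. Section~\ref{sec:p} treats $p$-groups. Sections~\ref{sec:general}
and~\ref{sec:chain} prove Theorems~\ref{thm:main} and~\ref{thm:chain}.

\section{Preliminaries}\label{sec:pre}

All groups are finite, and all algorithms are deterministic. We write
$[n]=\{1,\ldots,n\}$, $\log=\log_2$, and $[x,y]=x^{-1}y^{-1}xy$. The identities
\[
[xx',y]=[x,y]^{x'}[x',y],\qquad [x,yy']=[x,y'][x,y]^{y'}
\]
show that if $[X,Y]\le K$ and $K/L$ is central in $G/L$, then
$(x,y)\mapsto[x,y]L$ is a homomorphism in each variable on $X\times Y$. We use this
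repeatedly.

\subsection{Commuting pairs}

The next lemma is the argument of Chermak and Delgado~\cite{CD}.

\begin{Lem}\label{lem:uncross}
If $(X,Y)$ and $(X',Y')$ are feasible for $\MCSP(A,B)$, then so are
\begin{equation}\label{eqn:uncross}
(X\cap X',\langle Y,Y'\rangle)\quad\mbox{and}\quad(\langle X,X'\rangle,Y\cap Y'),
\end{equation}
and the sum of the two objective values does not decrease. If the given pairs are
optimal, then the new pairs are optimal and $\langle X,X'\rangle=XX'$. There is a
unique optimal solution whose first component is contained in that of every optimal
solution. It consists of normal subgroups if $A,B$ are normal.
\end{Lem}
\begin{proof}
Feasibility is clear. The claims on values follow from
$|\langle X,X'\rangle|\ge|XX'|=|X||X'|/|X\cap X'|$ and the same inequality for
$Y,Y'$. An optimal pair satisfies $Y=C_B(X)$, which gives uniqueness. If $A,B$ are
normal, conjugation permutes the optimal solutions and so fixes the minimum one.
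\end{proof}

The optimal solutions of $\MCSP(G,G)$ with $\alpha=\beta=1$ are the pairs
$(H,C_G(H))$ with $H\in\CD(G)$. Hence joins in $\CD(G)$ are products, and
$H\mapsto C_G(H)$ is an order-reversing involution of $\CD(G)$. Every member
contains the center $Z(G)$. We need two more facts, which are essentially known;
cf.~\cite{BW,CM}.

\begin{Lem}\label{lem:CD}
\begin{itemize}
\item[(1)] For $H\in\CD(G)$, the lattice $\CD(H)$ is the interval of $\CD(G)$ from
$Z(H)$ to $H$.
\item[(2)] If $G\in\CD(G)$, then every atom of $\CD(G)$ is normal in $G$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $S:=C_G(H)$, so that $Z(H)=H\cap S\in\CD(G)$. For $Z(H)\le K\le H$ we have
$C_G(K)\supseteq C_H(K)S$, and thus
\[
\mu_H(K)\,|S:Z(H)|\le\mu_G(K)\le\mu_G(H).
\]
Equality holds throughout for $K=H$. Hence $\CD(H)$ consists of those $K$ that give
equality throughout, and they belong to $\CD(G)$. Conversely, let $K\in\CD(G)$ lie
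in the interval. Then $S\le C_G(K)\le C_G(H\cap S)=HS$. So $C_G(K)=C_H(K)S$, and
equality holds.

(2). Let $H$ be a coatom. If $H^g\ne H$, then $G=HH^g$. Writing $g=hg^{-1}h'g$ with
$h,h'\in H$ gives $g\in H$, a contradiction. So coatoms are normal, and atoms are
their centralizers.
\end{proof}

\subsection{Algorithmic tools}

Subgroups and quotients of a permutation quotient are again permutation quotients.
Every prime dividing $|G|$ is at most $|\Omega|$, and
$\log|G|\le|\Omega|\log|\Omega|$.

\begin{Thm}[\cite{KL}, building on \cite{Kantor,Ronyai}]\label{thm:KL}
In a permutation quotient $G$, the following can be computed in polynomial time:
orders of subgroups, membership, and normal closures; $X\cap K$ and $C_X(K)$ for
$X\le G$ and $K\trianglelefteq G$; a chief series; Sylow subgroups; and an
expression of the socle as a direct product of minimal normal subgroups.
\end{Thm}

\begin{Thm}[\cite{GLS}]\label{thm:GLS}
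An integer-valued submodular function on $2^{[k]}$, given by a value oracle, can be
minimized in time polynomial in $k$ and in a given bound on the bit-length of its
values.
\end{Thm}

\begin{Thm}[{\cite[Theorem 1.5 and Corollary 1.7]{IQS}}]\label{thm:IQS}
Let ${\cal B}$ be a space of square matrices over $\FF_p$ with
$\dim{\cal B}(E)\ge\dim E$ for every subspace $E$. In polynomial time one can find
an integer $d\ge1$ and an invertible matrix in ${\cal B}\otimes M_d(\FF_p)$.
\end{Thm}

\begin{Thm}[\cite{Ronyai}]\label{thm:Ronyai}
Given square matrices over $\FF_p$, a maximal chain of common invariant subspaces
can be found in time polynomial in $p$ and the input size.
\end{Thm}

\section{Algorithm for $p$-groups}\label{sec:p}

Let $P$ be a group of order $p^n$, $n\ge1$, with a central series
$1=P_0<P_1<\cdots<P_n=P$. An {\em operation} is a product or an inverse in $P$, an
arithmetic operation in $\FF_p$, or an evaluation of one of the maps
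$P_i\to P_i/P_{i-1}\simeq\FF_p$. These take polynomial time when $P$ is a
permutation quotient, the full unitriangular group over a finite field, or the group
(\ref{eqn:Heis}). A subgroup $X$ is represented by a {\em base}, that is, by
generators $x_1,\ldots,x_l$ with $|\langle x_1,\ldots,x_j\rangle|=p^j$ for all $j$.
Standard sifting turns any generating set into a base with polynomially many
operations; see \cite[Chapter 8]{HEO}.

\subsection{Cuts}

A {\em pairing} on subgroups $X,Y\le P$ is a map $\chi:X\times Y\to\FF_p$ that is a
homomorphism in each variable and satisfies $\chi(x,y)=0$ whenever $[x,y]=1$. Its
radicals are
\[
X':=\{x\in X\mid\chi(x,Y)=\{0\}\},\qquad Y':=\{y\in Y\mid\chi(X,y)=\{0\}\}.
\]
The quotients $X/X'$ and $Y/Y'$ are $\FF_p$-spaces, dual to each other via $\chi$.
We call $(X',Y')$ a {\em cut} of $(X,Y)$, and the common dimension its {\em rank}.

\begin{Lem}\label{lem:cut}
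Let $(X',Y')$ be a cut of $(X,Y)$ of rank $k$. For all $S,T\le P$ with $[S,T]=1$,
\[
\log_p|S\cap X:S\cap X'|+\log_p|T\cap Y:T\cap Y'|\le k.
\]
\end{Lem}
\begin{proof}
The two terms are the dimensions of the images of $S\cap X$ in $X/X'$ and of
$T\cap Y$ in $Y/Y'$. These images annihilate each other.
\end{proof}

\begin{Lem}\label{lem:findcut}
With a number of operations polynomial in $n$ and $\log p$, one can either verify
$[X,Y]=1$ or compute a cut of $(X,Y)$ of positive rank.
\end{Lem}
\begin{proof}
Let $x_1,\ldots,x_l$ and $y_1,\ldots,y_{l'}$ be bases. Find the least $i$ such that
$P_i$ contains all $[x_a,y_b]$. Then $[X,Y]\le P_i$. If $i=0$, the subgroups
commute. Otherwise $\chi(x,y):=[x,y]P_{i-1}$ is a nonzero pairing, of rank $k$ say.
The radical $X'$ is the kernel of $\varphi(x):=(\chi(x,y_b))_b\in\FF_p^{l'}$. For
each of the $l-k$ indices $j$ admitting a relation
$\varphi(x_j)=\sum_{a<j}c_a\varphi(x_a)$, form $x_j\prod_{a<j}x_a^{-c_a}$. These
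elements lie in $X'$ and generate a strictly increasing sequence of subgroups. Since
$|X'|=p^{l-k}$, they form a base. The same applies to $Y'$.
\end{proof}

\subsection{Cutting along a band}

We solve a version of MCSP for lists $A_1,\ldots,A_s$ and $B_1,\ldots,B_t$ of
subgroups of $P$:
\begin{eqnarray*}
\MCSP_{\rm list}:\quad{\rm Min.}&&
\sum_{a=1}^s\log_p|A_a:X_a|+\sum_{b=1}^t\log_p|B_b:Y_b|\\
{\rm s.t.}&&[X_a,Y_b]=1,\quad X_a\le A_a,\quad Y_b\le B_b\quad(a\in[s],\ b\in[t]).
\end{eqnarray*}
Positive integer weights are expressed by repetition. Indeed, if a group is repeated
in a list, the largest of the corresponding subgroups can be used for all of its
occurrences.

Let $\tau$ be the optimal value. Taking every $X_a$ trivial shows $\tau\le sn$.
Cutting until all pairs commute gives a solution of value at most $2\tau$, as in the
local-ratio method for vertex cover~\cite{BE}. To remove the factor two, we use many
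copies.

\begin{description}
\item[Algorithm: Band-Cut]
\item[0:] Put $h:=2sn$ and $d:=h^2$. Let $X^i_a:=A_a$ for $i\in[d]$, $a\in[s]$, and
let $Y^j_b:=B_b$ for $j\in[d+h-1]$, $b\in[t]$.
\item[1:] For $i=1,\ldots,d$, and for $j=i,\ldots,i+h-1$, process the {\em cell}
$(i,j)$ as follows. While $[X^i_a,Y^j_b]\ne1$ for some $a,b$, replace
$(X^i_a,Y^j_b)$ by a cut of positive rank. Then record the feasible solution
$((X^i_a)_a,(Y^j_b)_b)$.
\item[2:] Output a recorded solution of least value.
\end{description}

\begin{Thm}\label{thm:band}
{\bf Band-Cut} solves $\MCSP_{\rm list}$ with a number of operations polynomial in
$n,s,t$, and $\log p$.
\end{Thm}
\begin{proof}
Let $\rho_{ij}$ be the total rank of the cuts made in cell $(i,j)$, and let
$\rho:=\sum\rho_{ij}$. Fix an optimal solution $((S_a),(T_b))$, and consider
\[
\sum_{i,a}\log_p|X^i_a:X^i_a\cap S_a|+\sum_{j,b}\log_p|Y^j_b:Y^j_b\cap T_b|.
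\]
This quantity is nonnegative, and initially at most $(d+h-1)\tau$. By
Lemma~\ref{lem:cut}, a cut of rank $k$ lowers it by at least $2k-k=k$. Therefore
\begin{equation}\label{eqn:weak}
\rho\le(d+h-1)\tau.
\end{equation}

The solution recorded in cell $(i,j)$ has value
\[
c_{ij}=\sum_{j'\le j}\rho_{ij'}+\sum_{i'\le i}\rho_{i'j},
\]
where the sums range over cells. A given $\rho_{ij}$ occurs in the first sum for the
$i+h-j$ cells $(i,j),\ldots,(i,i+h-1)$. It occurs in the second sum for at most
$j-i+1$ cells, namely those among $(i,j),\ldots,(j,j)$. Hence
\begin{equation}\label{eqn:count}
\sum_{(i,j)}c_{ij}\le(h+1)\rho.
\end{equation}
There are $dh$ cells, and $\tau\le h/2$. So
\[
\min c_{ij}\le\frac{(h+1)(d+h-1)}{dh}\,\tau=\tau+\frac{2h^2-1}{h^3}\,\tau<\tau+1.
\]
By integrality, the output is optimal. A pair that commutes keeps commuting under
later cuts. Thus Lemma~\ref{lem:findcut} is called at most $dhst+\rho=O(h^3st)$
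times.
\end{proof}

\begin{Cor}\label{cor:weights}
For arbitrary $A,B\le P$, one can compute, with a number of operations polynomial in
$\log|P|$, a list of feasible pairs that contains the minimum optimal solution of
$\MCSP(A,B)$ for all real $\alpha,\beta>0$.
\end{Cor}
\begin{proof}
We list one optimal solution for each weight in $[2n]\times[2n]$. Let $\Pi$ be the
convex hull of the points $(\log_p|X|,\log_p|Y|)$ of feasible pairs, plus the
nonpositive quadrant. The minimum optimal solution $(X,Y)$ for $(\alpha,\beta)$
gives a vertex $v$ of $\Pi$. The two edges at $v$ have outer normals in
$\{0,\ldots,n\}^2$. Their sum lies in $[2n]\times[2n]$, and as a linear objective it
is maximized only at $v$. For this weight $(X,Y)$ is optimal, and all optimal
solutions have the same orders. By Lemma~\ref{lem:uncross} they coincide. So $(X,Y)$
is listed.
\end{proof}

\begin{Rem}[Blow-ups for $p$-groups]
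Let $s=t=1$, and let $\rho(e)$ be the largest total rank of a sequence of cuts
performed between $e$ copies of $A$ and $e$ copies of $B$. The proof of
(\ref{eqn:weak}) gives $\rho(e)\le e\tau$. Inequality (\ref{eqn:count}) holds for
all $d,h$, and gives $\rho(d+h-1)\ge dh\tau/(h+1)$. Hence
\[
\min_{[X,Y]=1}\log_p\bigl(|A:X||B:Y|\bigr)=\sup_e\frac{\rho(e)}{e}.
\]
This is a group counterpart of the description of the nc-rank by ranks of blow-ups.
\end{Rem}

\section{Reduction from general groups to $p$-groups}\label{sec:general}

Throughout this section, $A$ and $B$ are normal subgroups of $G$.

\subsection{MCSP is supermodular maximization over chief factors}

Here $\alpha,\beta$ are arbitrary positive reals. For $X\trianglelefteq G$, take a
chief series of $G$ through $X$, and let $\type X$ be the set of centralizers
$C_G(K/L)$ of its factors below $X$. Since $G$-isomorphic factors have equal
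centralizers, the Jordan--H\"older theorem shows that $\type X$ does not depend on
the series. It is monotone in $X$, and the $G$-isomorphism
$XX'/X\simeq X'/(X\cap X')$ gives $\type XX'=\type X\cup\type X'$.

Let ${\cal C}:=\type G$, so that $|{\cal C}|\le\log|G|$. For $I\subseteq{\cal C}$,
let $O(I)$ be the largest normal subgroup whose type is contained in $I$. Let $C(I)$
be the intersection of the members of $I$, where $C(\emptyset):=G$. Then
\begin{equation}\label{eqn:OC}
O(I\cap I')=O(I)\cap O(I'),\qquad C(I\cup I')=C(I)\cap C(I').
\end{equation}
For $I,J\subseteq{\cal C}$, define normal subgroups
\[
A_{I,J}:=A\cap O(I)\cap C(J),\qquad B_{I,J}:=B\cap O(J)\cap C(I),
\]
and let $g(I,J)$ be the optimal value of $\MCSP(A_{I,J},B_{I,J})$.

\begin{Prop}\label{prop:super}
The maximum of $g$ is the optimal value of $\MCSP(A,B)$. Moreover,
\[
g(I,J)+g(I',J')\le g(I\cap I',J\cup J')+g(I\cup I',J\cap J').
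\]
\end{Prop}
\begin{proof}
No value of $g$ exceeds the optimum of $\MCSP(A,B)$. Let $(X,Y)$ be an optimal pair
of normal subgroups, and put $I:=\type X$ and $J:=\type Y$. Since $Y$ centralizes
$X$, we have $Y\le C(I)$, and likewise $X\le C(J)$. So $(X,Y)$ is feasible for
$(I,J)$.

Next let $(X,Y)$ and $(X',Y')$ attain $g(I,J)$ and $g(I',J')$. By (\ref{eqn:OC}) and
the monotonicity it implies, the pairs (\ref{eqn:uncross}) are feasible for
$(I\cap I',J\cup J')$ and $(I\cup I',J\cap J')$, respectively. Now apply
Lemma~\ref{lem:uncross}.
\end{proof}

\begin{Prop}\label{prop:Sylow}
For each prime $p$ dividing $|G|$, let $P^{(p)}$ be a Sylow $p$-subgroup of $G$, and
let $(X_p,Y_p)$ be optimal for
$\MCSP(A_{I,J}\cap P^{(p)},B_{I,J}\cap P^{(p)})$. Let $X$ be generated by all the
$X_p$, and $Y$ by all the $Y_p$. Then $(X,Y)$ is optimal for
$\MCSP(A_{I,J},B_{I,J})$.
\end{Prop}
\begin{proof}
We first show that $H:=\langle a,b\rangle$ is nilpotent for all $a\in A_{I,J}$ and
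$b\in B_{I,J}$. Let $D:=A_{I,J}\cap B_{I,J}$, and let $1=D_0<\cdots<D_l=D$ be part
of a chief series of $G$. Since $\type D\subseteq I\cap J$, both $a\in C(J)$ and
$b\in C(I)$ centralize each $D_i/D_{i-1}$. So $[H\cap D_i,H]\le H\cap D_{i-1}$. Also
$H/(H\cap D)$ is abelian, because $[a,b]\in D$. Thus $H$ has a central series.

In particular, $a$ and $b$ commute if their orders are coprime. Hence $[X_p,Y_q]=1$
for all $p,q$, and $(X,Y)$ is feasible. By Lagrange's theorem, its value is at least
the sum of the values of the pairs $(X_p,Y_p)$.

Conversely, let $(S,T)$ be an optimal pair of normal subgroups. Then
$S\cap P^{(p)}$ and $T\cap P^{(p)}$ are Sylow subgroups of $S$ and $T$. So the value
of $(S,T)$ is the sum over $p$ of the values of
$(S\cap P^{(p)},T\cap P^{(p)})$, and each term is at most the value of $(X_p,Y_p)$.
\end{proof}

\begin{Lem}\label{lem:oracle}
If $G$ is a permutation quotient and $\alpha,\beta$ are rational, then a pair
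attaining $g(I,J)$ can be computed in polynomial time.
\end{Lem}
\begin{proof}
By Theorem~\ref{thm:KL}, Corollary~\ref{cor:weights}, and
Proposition~\ref{prop:Sylow}, only the computation of $O(I)$ needs explanation.
Start with $N:=1$. Write the socle of $G/N$ as a direct product of minimal normal
subgroups. If some factor $K/N$ has $C_G(K/N)\in I$, replace $N$ by $K$ and repeat.
We always have $N\le O(I)$. If $N<O(I)$, then $O(I)/N$ contains a minimal normal
subgroup of $G/N$. Its centralizer is in $I$, and it projects $G$-isomorphically
onto one of the factors. So the procedure stops only at $N=O(I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to handle the irrational values of $g$ and to single out the minimum
optimal solution $(X^*,Y^*)$.

We need a rational $\delta\in(0,1]$ of polynomial bit-length such that distinct
objective values differ by at least $\delta$. For $\alpha=\beta=1$, we can take
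$\delta=|G|^{-2}$. For binary weights we use linear forms in logarithms, as in
\cite{ESY}. By Baker and W\"ustholz~\cite{BaW}, there is an explicit absolute
constant $c$ with the following property. If $u,v$ are positive rationals with
numerators and denominators at most $N\ge3$, and $\alpha\log u+\beta\log v\ne0$,
then
\[
\log|\alpha\log u+\beta\log v|\ge-c(\log N)^2\log(\alpha+\beta+1).
\]
A difference of objective values has this form with $N=\max\{|G|,3\}$. This gives
$\delta$.

Let $\epsilon:=\delta/(2|G|)$, and replace $\alpha$ by $\alpha-\epsilon$. Now
$(X^*,Y^*)$ is better than every other feasible pair $(X,Y)$ by at least $\epsilon$.
Indeed, if $(X,Y)$ was not optimal, the difference is at least
$\delta-\epsilon\log|G|\ge\epsilon$. If it was optimal, the difference is
$\epsilon\log|X:X^*|\ge\epsilon$. Let $g$ refer to the new weights. It suffices to
find $(I,J)$ with $g(I,J)>\max g-\epsilon$, since Lemma~\ref{lem:oracle} then
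returns $(X^*,Y^*)$.

Identify $(I,J)$ with the subset $\sigma=I\sqcup({\cal C}\setminus J)$ of a set of
size $k:=2|{\cal C}|$. By Proposition~\ref{prop:super}, $g$ is supermodular in
$\sigma$. Put $\eta:=\epsilon/(2k^2+3)$. By Lemma~\ref{lem:oracle}, we can compute
in polynomial time an integer $\hat g(\sigma)$ with
$|\hat g(\sigma)-g(\sigma)/\eta|\le1$. For incomparable $\sigma,\sigma'$,
\[
|\sigma\cap\sigma'|^2+|\sigma\cup\sigma'|^2-|\sigma|^2-|\sigma'|^2
=2|\sigma\setminus\sigma'||\sigma'\setminus\sigma|\ge2.
\]
Hence $\hat g(\sigma)+2|\sigma|^2$ is supermodular, and Theorem~\ref{thm:GLS} finds
a maximizer $\sigma$. It satisfies
$g(\sigma)\ge\max g-(2k^2+2)\eta>\max g-\epsilon$. \qed

\begin{Rem}[Normality]\label{rem:GI}
Let $A\le\Sym(\Omega)$ and $\emptyset\ne\Delta\subseteq\Omega$, and choose the least
$N$ with $2^N>|A|$. Let $A$ act on the first coordinate of
$\Omega\times[N]\times\{0,1\}$. Let $B$ be generated by $b_1,\ldots,b_N$, where
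$b_i$ flips the last coordinate over $\Delta\times\{i\}$. An element of $A$
centralizes $B$ if it stabilizes $\Delta$, and otherwise commutes with no
nonidentity element of $B$. So for $\alpha=\beta=1$ the optimal $X$ is the setwise
stabilizer of $\Delta$ in $A$. Graph isomorphism reduces to computing such
stabilizers~\cite{Luks}.
\end{Rem}

\section{A maximal chain of the Chermak--Delgado lattice}\label{sec:chain}

In this section $G$ is a permutation quotient, and $\alpha=\beta=1$ unless other
weights are stated.

\subsection{Reduction to tight subgroups}

Let $P$ be a $p$-group and $A\trianglelefteq P$. Put $A_0:=A\cap Z(P)$, and suppose
that $A\ne A_0$ and
\begin{equation}\label{eqn:ss}
|S:A_0|\le|P:C_P(S)|\quad(A_0\le S\le A),\qquad\mbox{with equality for }S=A.
\end{equation}
A subgroup $S$ attaining equality is called {\em tight}. It is {\em proper} if
$S\ne A_0,A$.

\begin{Prop}\label{prop:tight}
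Suppose that $P$ is given as a permutation quotient. In polynomial time, one can
find a proper tight subgroup that is normal in $P$, or conclude that there is none.
\end{Prop}

We prove this in Section~\ref{subsec:tight}, and first deduce the theorem.

\paragraph{Proof of Theorem~\ref{thm:chain}.}
Theorem~\ref{thm:main} gives the minimum of $\CD(G)$ and its centralizer, which is
the maximum. By Lemma~\ref{lem:CD}~(1), we may replace $G$ by this maximum. Then
$G\in\CD(G)$, and the minimum is $Z:=Z(G)$. We may assume $Z\ne G$.

It suffices to find an atom $S$. Indeed, $H:=C_G(S)$ is then a coatom, and
$Z(H)=H\cap S$ is $Z$ or $S$. By Lemma~\ref{lem:CD}~(1), a maximal chain of $\CD(H)$
together with $Z$ and $G$ is a maximal chain of $\CD(G)$. The recursion has depth at
most $\log|G|$.

Let $Z_\infty$ be the last term of the upper central series of $G$. The pair $(G,Z)$
is feasible for $\MCSP(G,Z_\infty)$. So the second component of the minimum optimal
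solution of this problem is the largest member $H$ of $\CD(G)$ contained in
$Z_\infty$.

{\em Case 1: $H=Z$.} Let $S$ be any atom. It is normal by Lemma~\ref{lem:CD}~(2),
and it is not contained in $Z_\infty$. So $\type S$ contains some $C\ne G$, and
$C_G(S)\le C$. Thus $(S,C_G(S))$ is optimal for $\MCSP(G,C)$. The minimum optimal
solution $(X,Y)$ of this problem satisfies $X\in\CD(G)$, $X\le S$, and
$C_G(X)=Y\le C\ne G$. Hence $X\ne Z$, and so $X=S$. We therefore solve $\MCSP(G,C)$
for every $C\in{\cal C}$, and keep the first components that lie in
$\CD(G)\setminus\{Z\}$. They include all atoms, so one of least order is an atom.

{\em Case 2: $H\ne Z$.} The group $H$ is nilpotent. Let $H_q$ denote its Sylow
$q$-subgroup. An element of $G$ of order prime to $q$ centralizes the factors of a
normal series of $H_q$, and hence centralizes $H_q$. So $|G:C_G(H_q)|$ is a power of
$q$. It follows that
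\[
1=\frac{\mu_G(H)}{\mu_G(Z)}=\prod_q\frac{|H_qZ:Z|}{|G:C_G(H_q)|}
=\prod_q\frac{\mu_G(H_qZ)}{\mu_G(Z)}.
\]
No factor exceeds $1$, so every $H_qZ$ belongs to $\CD(G)$.

Choose a prime $p$ dividing $|H:Z|$. Let $A:=H_p$, and let $P$ be a Sylow
$p$-subgroup of $G$. Then $A\trianglelefteq P$ and $G=PC_G(A)$. Hence
$A_0=A\cap Z$, and
\[
\frac{\mu_G(SZ)}{\mu_G(Z)}=\frac{|S:A_0|}{|P:C_P(S)|}\qquad(A_0\le S\le A).
\]
Thus (\ref{eqn:ss}) holds, and $S$ is tight exactly when $SZ\in\CD(G)$. As long as
Proposition~\ref{prop:tight} returns a subgroup, replace $A$ by it. This preserves
$A_0$ and (\ref{eqn:ss}). At the end $AZ$ is an atom. Otherwise there is an atom
$Q<AZ$, which is normal in $G$. Since $Q=(Q\cap A)Z$, the subgroup $Q\cap A$ would
be proper, tight, and normal in $P$. \qed

\subsection{A linear subroutine}

Let $f_1,\ldots,f_m:U\to U'$ be linear maps of $\FF_p$-spaces with zero common
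kernel, where $U\ne0$. For a subspace $E\subseteq U$, let
$\Gamma(E):=\sum_if_i(E)$ and $\nu(E):=\dim\Gamma(E)$. The function $\nu$ is
submodular. We recall its {\em principal chain}, also known as the
Harder--Narasimhan filtration. Each vertex of the lower convex hull of the points
$(\dim E,\nu(E))$ comes from a unique subspace, and these subspaces form a chain
$0=E_0\subset E_1\subset\cdots\subset E_l=U$. The slopes
$0<\lambda_1<\cdots<\lambda_l$ of the hull satisfy
\begin{equation}\label{eqn:slope}
\nu(E)-\nu(E_{j-1})\ge\lambda_j(\dim E-\dim E_{j-1})\qquad(E\subseteq U),
\end{equation}
with equality for $E=E_j$. We call $E$ {\em critical} if $\nu(E)=\lambda_1\dim E$.
The critical subspaces form a sublattice with maximum $E_1$. A {\em minimal}
critical subspace means a minimal nonzero one. The next lemma combines known tools;
for (1), see also \cite{Cheng}.

\begin{Lem}\label{lem:linear}
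In time polynomial in $p$ and the input size, one can compute
\begin{itemize}
\item[(1)] the principal chain,
\item[(2)] a minimal critical subspace, and
\item[(3)] all minimal critical subspaces, provided that their sum is direct.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Consider the forms $(u,\varphi)\mapsto\varphi(f_iu)$ on $U\times U'^*$. Each
pair $(E_j,\Gamma(E_j)^\bot)$ is the unique optimal vanishing pair for some positive
weights. Apply Corollary~\ref{cor:weights} to the group (\ref{eqn:Heis}), and select
the vertices of the hull from the list.

(2), (3). Put $a:=\nu(E_1)$ and $b:=\dim E_1$, so that $\lambda_1=a/b$. Let
${\cal B}_d$ be spanned by the maps
\[
f_i\otimes Q:\ E_1\otimes\FF_p^{ad}\to\Gamma(E_1)\otimes\FF_p^{bd},
\]
where $Q$ ranges over the $bd\times ad$ matrices. Both sides have dimension $abd$.
For a subspace $\hat E$ of the domain, let $E$ be the smallest subspace with
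$\hat E\subseteq E\otimes\FF_p^{ad}$. Then
${\cal B}_d(\hat E)=\Gamma(E)\otimes\FF_p^{bd}$, so
\[
\dim{\cal B}_d(\hat E)=bd\,\nu(E)\ge ad\dim E\ge\dim\hat E.
\]
Equality holds throughout exactly when $\hat E=E\otimes\FF_p^{ad}$ with $E$
critical. Theorem~\ref{thm:IQS}, applied to ${\cal B}_1$, gives $d$ and an
invertible $R\in{\cal B}_d$. Equality is then equivalent to
${\cal B}_d(\hat E)=R\hat E$. So the critical subspaces correspond to the submodules
of the domain under $R^{-1}{\cal B}_d$.

Theorem~\ref{thm:Ronyai} gives a composition series, and hence (2). Under the
assumption in (3), distinct simple submodules are nonisomorphic, since the graph of
an isomorphism would be a third one inside their sum. So each simple submodule is
the image of any nonzero homomorphism from a composition factor isomorphic to it.
Such homomorphisms are found by solving linear equations.
\end{proof}

\subsection{Finding a tight subgroup}\label{subsec:tight}

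Put $B_0:=C_P(A)$ and $\ell:=\log_p|A:A_0|=\log_p|P:B_0|$. For subgroups $K\le A$
and $L\le P$, write
\[
r(K):=\log_p(|K|/|A_0|),\qquad r'(L):=\log_p(|L|/|B_0|).
\]
Let $S$ be tight, and put $T:=C_P(S)$ and $\theta:=r(S)/\ell$. Then
$r'(T)=(1-\theta)\ell$. A {\em left test} is a normal subgroup $K$ of $P$ with
$A_0\le K\le A$. A {\em right test} is a normal subgroup $L$ of $P$ with
$B_0\le L$. Their {\em excesses} for $S$ are
\[
e_S(K):=r(K\cap S)-\theta\,r(K),\qquad e'_S(L):=r'(L\cap T)-(1-\theta)\,r'(L).
\]
A test {\em detects} $S$ if its excess is positive. All excesses vanish for $S=A_0$
and for $S=A$, so a detected subgroup is proper.

\begin{Prop}\label{prop:test}
Given a test, one can in polynomial time find a tight normal subgroup that it
detects, or conclude that there is none.
\end{Prop}

\begin{Prop}\label{prop:Norton}
Suppose that $[A,P]\not\le A_0$. In polynomial time, one can compute a list of tests
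such that every proper tight normal subgroup is detected by one of them.
\end{Prop}

Their proofs follow in Section~\ref{subsub:proofs}.

\paragraph{Proof of Proposition~\ref{prop:tight}.}
If $[A,P]\not\le A_0$, combine the two propositions. Suppose that $[A,P]\le A_0$.
Then every subgroup between $A_0$ and $A$ is normal in $P$. Put $\bar A:=A/A_0$ and
$\bar B:=P/B_0$. The commutator induces a map $\bar A\times\bar B\to A_0$ that is a
homomorphism in each variable and has trivial radicals. So $\bar A$ and $\bar B$ are
abelian, and we write them additively. By (\ref{eqn:ss}), the product of the orders
of two mutually orthogonal subgroups is at most $p^\ell$.

Suppose that $p\bar A\ne0$. Let $\bar A[p]$ and $\bar B[p]$ be the kernels of
multiplication by $p$. The pairs $(p\bar A,\bar B[p])$ and $(\bar A[p],p\bar B)$ are
orthogonal, and the product of the four orders is $p^{2\ell}$. So both pairs attain
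the bound, and the preimage of $p\bar A$ is a proper tight subgroup.

Suppose that $p\bar A=0$. Then $\bar B$ and $[A,P]$ are also $\FF_p$-spaces. The
coordinates of the commutator give linear maps $f_i:\bar A\to\bar B^*$ with
$\nu(S/A_0)=\log_p|P:C_P(S)|$. By (\ref{eqn:ss}), $\lambda_1=1$, and tight subgroups
correspond to critical subspaces. Lemma~\ref{lem:linear}~(2) gives a minimal one. It
equals $\bar A$ exactly when no proper tight subgroup exists. \qed

\subsubsection{Proofs of Propositions~\ref{prop:test}
and~\ref{prop:Norton}}\label{subsub:proofs}

\paragraph{Proof of Proposition~\ref{prop:test}.}
Let $K$ be a left test, and put $w:=\ell^2+1$. Consider
\begin{eqnarray*}
{\rm Max.}&&(w-r(K))\,r(X)+\ell\,r(X_1)+w\,r'(Y)\\
{\rm s.t.}&&[X,Y]=[X_1,Y]=1,\quad X\le A,\quad X_1\le K,\quad Y\le P.
\end{eqnarray*}
The weights are polynomially bounded positive integers, so Theorem~\ref{thm:band}
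solves this problem. In an optimal solution, $X=C_A(Y)$, $X_1=K\cap X$, and
$Y=C_P(X)$. Its value is therefore
\[
w\,(r(X)+r'(C_P(X)))+\ell\,r(K\cap X)-r(K)\,r(X).
\]
If $X$ is not tight, then by (\ref{eqn:ss}) this is at most
$w(\ell-1)+\ell^2<w\ell$. On the other hand, each tight $S$ gives a feasible
solution $(S,K\cap S,C_P(S))$ of value $w\ell+\ell\,e_S(K)$, which is $w\ell$ for
$S=A_0$. Hence an optimal $X$ is a tight subgroup of maximum excess.

The optimal solutions are permuted by conjugation, since $K$ is normal. They are
closed under the operations (\ref{eqn:uncross}), where $X_1$ is treated like $X$. So
the normal closure of $X$ also occurs in an optimal solution. We return it if its
excess is positive.

For a right test $L$, argue in the same way with the objective
$w\,r(X)+(w-r'(L))\,r'(Y)+\ell\,r'(Y_1)$, where $Y_1\le L$ and
$[X,Y]=[X,Y_1]=1$. \qed

\paragraph{Proof of Proposition~\ref{prop:Norton}.}
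We construct the list in the course of the proof, without reference to any tight
subgroup. Fix a proper tight normal subgroup $S$, with $T$ and $0<\theta<1$ as
above. Suppose, for a contradiction, that every listed test has excess at most zero.

Call a test {\em balanced} if its excess is zero. The left test $A$ and the right
test $P$ are balanced. We use the following rule.
\begin{itemize}
\item[($*$)] Let $K$ and $L$ be balanced left and right tests, and let $(K',L')$ be
a cut of $(K,L)$. If $K'$ and $L'$ are listed, then both are balanced.
\end{itemize}
Indeed, if the cut has rank $k$, then by Lemma~\ref{lem:cut},
\[
e_S(K')+e'_S(L')=k-\log_p|S\cap K:S\cap K'|-\log_p|T\cap L:T\cap L'|\ge0.
\]
We always have $K'\ge A_0$ and $L'\ge B_0$. All pairings used below are invariant
under conjugation by $P$, so their radicals are tests.

\medskip\noindent{\em Step 1: Passing to vector spaces.}
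Let $1=P_0<\cdots<P_n=P$ be a central series as in Section~\ref{sec:p}, and define
\[
K_j:=\{x\in A\mid[x,P]\subseteq P_j\}\qquad(0\le j\le n).
\]
Then $K_0=A_0$, $K_n=A$, and $[K_j,P]\le A\cap P_j\le K_{j-1}$ for $j\ge1$. The
pairing $(x,y)\mapsto[x,y]P_{j-1}$ on $(K_j,P)$ has left radical $K_{j-1}$. List
both radicals for each $j$. By ($*$) and downward induction, every $K_j$ is
balanced.

Let $i$ be the least index with $[A,P]\le K_i$. By assumption $i\ge1$. The group
$V:=K_i/K_{i-1}$ is an $\FF_p$-space and is central in $P/K_{i-1}$. So the
commutator induces a nonzero map $A\times P\to V$ that is a homomorphism in each
variable. Let $K$ and $L$ be its left and right radicals, and let
$\chi_1,\ldots,\chi_m$ be its coordinates. Start with $X:=A$. For $c=1,\ldots,m$,
cut $(X,P)$ by $\chi_c$, list both radicals, and replace $X$ by the left one. This
ends with $X=K$, so $K$ is balanced by ($*$). The symmetric procedure shows that $L$
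is balanced.

Put $U:=A/K\ne0$, $V_1:=(P/L)^*$, and $V_2:=V$. The commutator gives an injective
linear map
\[
\kappa:U\to{\rm Hom}(P/L,V)=V_1\otimes V_2.
\]
Define subspaces of $U$, $V_1$, and $V_2$ by
\[
S_0:=SK/K,\qquad S_1:=(TL/L)^\bot,\qquad S_2:=(S\cap K_i)K_{i-1}/K_{i-1}.
\]
Since $K$, $L$, $K_i$, and $K_{i-1}$ are balanced, each of these has $\theta$ times
the dimension of its ambient space. Since $[S,T]=1$ and $[S,P]\le S\cap K_i$, we
have
\begin{equation}\label{eqn:tensor}
\kappa(S_0)\subseteq S_1\otimes S_2.
\end{equation}
Note that $[A,P]\le K_i\le K$. So the preimage in $A$ of any subspace of $U$ or of
$V_2$ is a left test. By {\em listing a subspace} $E$ we mean listing this preimage.
Its excess is $\dim(E\cap S_0)-\theta\dim E$ if $E\subseteq U$, and
$\dim(E\cap S_2)-\theta\dim E$ if $E\subseteq V_2$.

\medskip\noindent{\em Step 2: $S_0$ contains a nonzero critical subspace.}
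For $E\subseteq U$, let $\Gamma_1(E)\subseteq V_1$ and $\Gamma_2(E)\subseteq V_2$ be
the smallest subspaces with $\kappa(E)\subseteq\Gamma_1(E)\otimes\Gamma_2(E)$.
Contracting $\kappa$ with the members of bases of $V_2^*$ and $V_1^*$ gives linear
maps $U\to V_1\oplus V_2$. They have zero common kernel, and
$\Gamma(E)=\Gamma_1(E)\oplus\Gamma_2(E)$. Let $\nu$, $E_j$, and $\lambda_j$ refer to
these maps. List $\Gamma_2(U)$ and $E_1,\ldots,E_l$.

By the definition of $L$, we have $\Gamma_1(U)=V_1$. From (\ref{eqn:tensor}) and the
test $\Gamma_2(U)$, we obtain
\begin{equation}\label{eqn:upper}
\nu(S_0)\le\dim S_1+\dim(S_2\cap\Gamma_2(U))\le\theta\,\nu(U).
\end{equation}
Let $a_j:=\dim(S_0\cap E_j)$. The tests $E_j$ give $a_j\le\theta\dim E_j$, and
equality holds for $j=l$. By submodularity, (\ref{eqn:slope}), and summation by
parts,
\begin{eqnarray*}
\nu(S_0)&=&\sum_{j=1}^l\bigl(\nu(S_0\cap E_j)-\nu(S_0\cap E_{j-1})\bigr)\\
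&\ge&\sum_{j=1}^l\bigl(\nu((S_0\cap E_j)+E_{j-1})-\nu(E_{j-1})\bigr)
\ \ge\ \sum_{j=1}^l\lambda_j(a_j-a_{j-1})\\
&=&\theta\,\nu(U)+\sum_{j=1}^{l-1}(\lambda_{j+1}-\lambda_j)(\theta\dim E_j-a_j)
\ \ge\ \theta\,\nu(U).
\end{eqnarray*}
By (\ref{eqn:upper}), equality holds term by term. In particular,
$a_1=\theta\dim E_1>0$ and $\nu(S_0\cap E_1)=\lambda_1a_1$. So $S_0\cap E_1$ is
nonzero and critical.

\medskip\noindent{\em Step 3: The sum of the minimal critical subspaces is direct.}
Let $D,D'$ be critical with $D\cap D'=0$. Since $D+D'$ is critical, we have
$\nu(D+D')=\nu(D)+\nu(D')$, and so
\begin{equation}\label{eqn:disjoint}
\Gamma_1(D)\cap\Gamma_1(D')=0,\qquad\Gamma_2(D)\cap\Gamma_2(D')=0.
\end{equation}
Choose a maximal family $D_1,\ldots,D_k$ of minimal critical subspaces whose sum is
direct. By (\ref{eqn:disjoint}), the sums $\sum_j\Gamma_1(D_j)$ and
$\sum_j\Gamma_2(D_j)$ are direct.

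Let $D$ be any minimal critical subspace. It meets $\bigoplus_jD_j$ nontrivially,
and so is contained in it. Take $0\ne u=\sum_ju_j\in D$ with $u_j\in D_j$, and
choose $j$ with $u_j\ne0$. The tensor $\kappa(u)$ is block diagonal with respect to
the two direct sums, and one of its blocks is $\kappa(u_j)\ne0$. Therefore
\[
0\ne\Gamma_2(\FF_pu_j)\subseteq\Gamma_2(\FF_pu)\cap\Gamma_2(D_j)
\subseteq\Gamma_2(D)\cap\Gamma_2(D_j).
\]
By (\ref{eqn:disjoint}), $D\cap D_j\ne0$, and hence $D=D_j$. So $D_1,\ldots,D_k$ are
the only minimal critical subspaces.

\medskip
Compute $D_1,\ldots,D_k$ by Lemma~\ref{lem:linear}~(3), and list them. This
completes the list. It is obtained in polynomial time, since $p\le|\Omega|$. By
Step~2, $S_0$ contains some $D_j$. The excess of this test is
$(1-\theta)\dim D_j>0$, a contradiction. \qed

\end{document}
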